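# Optimality of the $LM_iR^T$ Decomposition by Completing a Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Ye characterized the best two-sided low-rank approximation of a set of matrices by two coupled eigenvector problems, and gave its error together with two lower bounds. We prove their theorem from the spectral theorem by completing the columns of $L$ and $R$ to suitable orthonormal bases. Each discarded basis vector then costs at least its own eigenvalue. This gives the lower bounds at once, and the eigenvector equations are the case of equality.

## 1 Introduction

Singular value decomposition (SVD) gives the best low-rank approximation of a single matrix [4]. For a set of images or maps $A_1,\dots,A_n\in\mathbb R^{r\times c}$, one looks for factors shared by the whole set. Yang *et al.* [14] use one shared factor, and Ye [15] uses two, $A_i\approx LM_iR^T$. The two-factor model was studied earlier in three-mode data analysis by Kroonenberg and de Leeuw [10].

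Ding and Ye [3] relate these approximations through the two-dimensional SVD (2DSVD), which is built from the covariance matrices

$$F=\sum_i A_iA_i^T,\qquad G=\sum_i A_i^TA_i. \tag{1.1}$$

Their main result [3, Theorem 3] describes the optimal two-sided approximation, and contains the one-sided problems as special cases. Its proof converts the error into a trace to be maximized, and then quotes Fan's maximum principle [6] together with its description of the maximizers.

In this paper we work with the error directly. This has three advantages: (1) No extremal theorem for eigenvalues or singular values is quoted, and no derivative is taken. (2) One identity gives the lower bounds, the optimal factors and the optimal value. (3) Repeated eigenvalues need no separate treatment.

Both ingredients have a history. Writing the error as a sum over discarded directions is standard in principal component analysis [1, §12.1.2]. For optimal $M_i$, our identity (4.8) is the two-factor case of the error formula of Vannieuwenhoven *et al.* [12]. Lemma 1 uses the dimension count behind the Courant–Fischer theorem. It is an easy instance of choosing a basis adapted to the eigenvectors, a classical device for sums of eigenvalues (Wielandt [13], Hersch [9]). Our contribution is to use such a basis inside the error formula, so that the whole theorem can be read off term by term.

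## 2 The approximation problem

**Definition.** Fix $1\le k\le r$ and $1\le s\le c$. A triple $(L,\{M_i\},R)$ is *admissible* if $L\in\mathbb R^{r\times k}$ and $R\in\mathbb R^{c\times s}$ have orthonormal columns and $M_i\in\mathbb R^{k\times s}$. In the notation of [3], its error in the Frobenius norm is

$$J_3=\sum_i\|A_i-LM_iR^T\|^2, \tag{2.2}$$

and its re-weighted covariance matrices are

$$\widetilde F=\sum_i A_iRR^TA_i^T,\qquad \widetilde G=\sum_i A_i^TLL^TA_i. \tag{2.3}$$

The $A_i$ are arbitrary and need not be centered.

We write $\lambda_j,\zeta_j,\tilde\lambda_j,\tilde\zeta_j$ for the eigenvalues of $F,G,\widetilde F,\widetilde G$, in nonincreasing order. An *ordered eigenbasis* is an orthonormal basis of eigenvectors listed in this order. The symbols $U_k,V_s,\widetilde U_k,\widetilde V_s$ stand for the first $k$ or $s$ columns of some ordered eigenbasis of $F,G,\widetilde F,\widetilde G$, respectively.

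The problem has two symmetries.

(S1) *Rotation.* For orthogonal $\Gamma,\Delta$, pass to $(L\Gamma,\{\Gamma^TM_i\Delta\},R\Delta)$. This preserves $J_3$, $\widetilde F$, $\widetilde G$, and the relation $M_i=L^TA_iR$.

(S2) *Transposition.* Transpose all $A_i$ and $M_i$, and exchange $L$ with $R$. This preserves $J_3$, and exchanges $F$ with $G$ and $\widetilde F$ with $\widetilde G$.

## 3 Completing a basis

When an orthonormal set is completed to a basis of $\mathbb R^d$, the $p$-th vector has to satisfy only $p-1$ linear conditions. There is room for $d-p$ more.

**Lemma 1.** Let $C\in\mathbb R^{d\times d}$ be symmetric, with eigenvalues $\mu_1\ge\dots\ge\mu_d$. Any orthonormal vectors $\mathbf x_1,\dots,\mathbf x_m$ extend to an orthonormal basis such that, for each $p>m$,

$$\mathbf x_p^TC\mathbf x_p\ge\mu_p,\quad\text{with equality only if } C\mathbf x_p=\mu_p\mathbf x_p. \tag{3.4}$$

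**Proof.** Let $\mathbf w_1,\dots,\mathbf w_d$ be an ordered eigenbasis of $C$. For $p=m+1,\dots,d$ in turn, choose a unit vector $\mathbf x_p$ orthogonal to the $d-1$ vectors

$$\mathbf x_1,\dots,\mathbf x_{p-1},\ \mathbf w_{p+1},\dots,\mathbf w_d.$$

Then $\mathbf x_p=\sum_{j\le p}a_j\mathbf w_j$, so $\mathbf x_p^TC\mathbf x_p-\mu_p=\sum_{j\le p}(\mu_j-\mu_p)a_j^2$, a sum of nonnegative terms. If it vanishes, then every $(\mu_j-\mu_p)a_j$ is zero, which says $C\mathbf x_p=\mu_p\mathbf x_p$. ■

## 4 $A_i=LM_iR^T$ Decomposition

**Theorem 2** (Ding and Ye [3, Theorem 3]).

(a) Every admissible triple satisfies

$$J_3\ge\sum_{j=k+1}^r\tilde\lambda_j+\sum_{j=s+1}^c\zeta_j,\qquad J_3\ge\sum_{j=k+1}^r\lambda_j+\sum_{j=s+1}^c\tilde\zeta_j. \tag{4.5}$$

(b) The minimum $J_3^{\rm opt}$ is attained. After a rotation, every minimizer satisfies simultaneously

$$L=\widetilde U_k,\qquad R=\widetilde V_s,\qquad M_i=\widetilde U_k^TA_i\widetilde V_s. \tag{4.6}$$

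(c) Every triple satisfying (4.6), and in particular every such minimizer, has

$$\begin{aligned}J_3&=\sum_i\|A_i-\widetilde U_k\widetilde U_k^TA_i\widetilde V_s\widetilde V_s^T\|^2\\&=\sum_i\|A_i\|^2-\sum_{j=1}^k\tilde\lambda_j=\sum_i\|A_i\|^2-\sum_{j=1}^s\tilde\zeta_j.\end{aligned} \tag{4.7}$$

**Remark.** In [3], the bounds (4.5) are stated at the optimum only. Eq. (4.6) is necessary for optimality but not sufficient. For example, take $A_1=-A_2=\operatorname{diag}(2,1)$, $k=s=1$ and $M_i=L^TA_iR$. Both $L=R=\mathbf e_1$ and $L=R=\mathbf e_2$ satisfy (4.6), and their errors are $2$ and $8$.

**Proof.** Let $(L,X)=(\mathbf x_1,\dots,\mathbf x_r)$ and $(R,Y)=(\mathbf y_1,\dots,\mathbf y_c)$ be any completions of $L$ and $R$ to orthogonal matrices. Here $X$ or $Y$ may be empty. In these bases the residual is

$$(L,X)^T(A_i-LM_iR^T)(R,Y)=\begin{pmatrix}L^TA_iR-M_i&L^TA_iY\\ X^TA_iR&X^TA_iY\end{pmatrix}.$$

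Its squared norm is $\|L^TA_iR-M_i\|^2+\|X^TA_iR\|^2+\|A_iY\|^2$. Summing over $i$ gives

$$\boxed{\,J_3=\sum_i\|L^TA_iR-M_i\|^2+\sum_{p>k}\mathbf x_p^T\widetilde F\mathbf x_p+\sum_{q>s}\mathbf y_q^TG\mathbf y_q.\,} \tag{4.8}$$

(a) Choose $X$ by Lemma 1 with $C=\widetilde F$, and $Y$ by Lemma 1 with $C=G$. The individual terms of the three sums are then at least $0$, $\tilde\lambda_p$ and $\zeta_q$. This is the first bound, and (S2) gives the second.

(b) By (4.8), the best $M_i$ for given $L,R$ is $L^TA_iR$. With this choice $J_3$ is continuous on the compact set of pairs $(L,R)$, so a minimizer exists.

Take any minimizer, with $X,Y$ as in (a). Holding $R$ and $Y$ fixed also fixes $\widetilde F$ and the third sum. The lower bounds $0$ and $\tilde\lambda_p$ on the other terms can all be attained together: replace $(L,X)$ by an ordered eigenbasis of $\widetilde F$ and use the best $M_i$. The minimizer must therefore attain each of them. By (3.4),

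$$M_i=L^TA_iR,\qquad \widetilde F\mathbf x_p=\tilde\lambda_p\mathbf x_p\quad(p>k).$$

So in the basis $(L,X)$, the symmetric matrix $\widetilde F$ becomes $\operatorname{diag}(L^T\widetilde FL,\tilde\lambda_{k+1},\dots,\tilde\lambda_r)$. The first block carries the remaining eigenvalues $\tilde\lambda_1,\dots,\tilde\lambda_k$, and rotating $L$ to diagonalize it gives $L=\widetilde U_k$. By (S2), a rotation of $R$ gives $R=\widetilde V_s$. By (S1), neither rotation disturbs the other conclusions.

(c) The first equality is the definition of $J_3$. For the second, replace every $M_i$ by $0$ in (4.8). The left side changes from $J_3$ to $\sum_i\|A_i\|^2$, and the right side increases by

$$\sum_i\|L^TA_iR\|^2=\sum_{p\le k}\mathbf x_p^T\widetilde F\mathbf x_p=\sum_{p\le k}\tilde\lambda_p.$$

The third equality follows by (S2). ■

The special cases listed in [3] follow directly.

(A) If $k=r$, then $\widetilde G=G$, and we may rotate to $L=I_r$. The problem becomes the one-sided approximation $A_i\approx M_iR^T$. By (b), every minimizer has $M_i=A_iR$ and, up to rotation, $R=V_s$. By (4.8), every choice of $V_s$ gives the same error $\sum_{j>s}\zeta_j$, so every choice is optimal.

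(B) If $s=c$, transposition gives the other one-sided problem. Here $\widetilde F=F$, the solution is $L=U_k$ up to rotation, and the error is $\sum_{j>k}\lambda_j$.

(C) If $k=r$ and $s=c$, then $L=I_r$, $R=I_c$, $M_i=A_i$ has error zero.

### 4.1 Comparison with earlier proofs

Ding and Ye eliminate $M_i$ by differentiation and apply Fan's principle to obtain (4.6). They then derive (4.5) by a separate trace computation, which uses the principle again. For tensors, Friedland and Mehrmann [7, Lemma 3.1] split the error along the fixed subspace and quote the Eckart–Young theorem. Li *et al.* [11, Theorem 3.1] obtain the eigenvector equations from the KKT conditions for orthogonality constraints, followed by a comparison of invariant subspaces. That argument does not address (4.5).

Case (A), with $n=1$ and $A_1=C^{1/2}$, is Fan's principle for a positive semidefinite matrix $C$, including its equality case. A fair comparison must therefore count the proof of that principle. One route goes through the Courant–Fischer and interlacing theorems [8, §§9–11]. The shortest complete earlier route we know uses the classical weight argument, and runs as follows.

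1. Eliminate $M_i$ and pass to maximizing $\operatorname{Tr}L^T\widetilde FL$.
2. Write this trace as $\sum_j\tilde\lambda_jt_j$, where $t_j=\|L^T\tilde{\mathbf u}_j\|^2$ for an ordered eigenbasis $\tilde{\mathbf u}_j$. Show that $0\le t_j\le1$ and $\sum_jt_j=k$.
3. Maximize over such weights by subtracting the threshold $\tilde\lambda_k$ and estimating the ranges $j\le k$ and $j>k$ separately.
4. For equality, distinguish the eigenvalues above, at and below the threshold, and reassemble the range of $L$ from the eigenspaces.
5. Compute $\operatorname{Tr}\widetilde F$, bound it by the same principle for $G$, and convert leading sums back into trailing sums to get (4.5).

In our proof, (4.8) takes the place of step 1. Steps 2–4 shrink to the single nonnegative sum in Lemma 1 and a rotation. Step 5 disappears, because (4.8) already has one term for each eigenvalue in the bound.

## 5 Error bounds for $J_3$ and 2DSVD

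The same identity gives upper bounds. Put $\alpha=\sum_{j>k}\lambda_j$ and $\beta=\sum_{j>s}\zeta_j$. Let $\hat\lambda_j$ and $\hat\zeta_j$ be the ordered eigenvalues of

$$\widehat F=\sum_iA_iV_sV_s^TA_i^T,\qquad \widehat G=\sum_iA_i^TU_kU_k^TA_i.$$

Let $J_3^{\rm 2D}$ be the error of the 2DSVD, which is the triple $(U_k,\{U_k^TA_iV_s\},V_s)$.

**Proposition 3.** We have

$$J_3^{\rm opt}\le\min\Big(\sum_{j>k}\hat\lambda_j+\beta,\ \ \alpha+\sum_{j>s}\hat\zeta_j\Big), \tag{5.9}$$

$$J_3^{\rm 2D}\le\alpha+\beta\le2J_3^{\rm opt}. \tag{5.10}$$

The bounds (5.9) are those of [3, Theorems 5 and 6]. Eq. (5.10) is the two-factor case of the standard guarantee for the higher-order SVD; see [2, Property 10] and [5, Theorem 2.2].

**Proof.** In (4.8), take $M_i=L^TA_iR$, and let $(R,Y)$ be an ordered eigenbasis of $G$ with $R=V_s$. The first sum is $0$, the third is $\beta$, and $\widetilde F=\widehat F$.

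If $(L,X)$ is an ordered eigenbasis of $\widehat F$, the second sum is $\sum_{j>k}\hat\lambda_j$. Together with (S2), this proves (5.9).

If instead $(L,X)$ is an ordered eigenbasis of $F$ with $L=U_k$, the second sum is at most $\alpha$, since $F-\widehat F=\sum_iA_iYY^TA_i^T$ is positive semidefinite. Hence $J_3^{\rm 2D}\le\alpha+\beta$. Finally, all eigenvalues in (4.5) are nonnegative, so $J_3^{\rm opt}\ge\max(\alpha,\beta)$. ■

## 6 Summary

We have reproved the main optimality theorem of 2DSVD for all ranks, with no assumption on eigenvalue multiplicities. The error is a sum over discarded directions, plus a term that vanishes for the best $M_i$. These directions can be chosen one at a time so that each costs at least the matching eigenvalue. The lower bounds, the coupled eigenvector equations and the optimal value all follow from this one expression. The results are known, and the simplification lies in how they are derived.
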